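# A short convergence proof for the proximal distance algorithm in sparse covariance estimation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short proof of the global convergence theorem for the sparse covariance algorithm of Xu and Lange. The argument uses one scalar bound on eigenvalues and one first-order expansion, taken at the limit point. It needs no theory of point-to-set maps, no Lipschitz or curvature estimate, and no subdifferential calculus. Exact line search and Armijo backtracking are covered together, under any choice among tied projections. Three examples show why the conventions on step length, rank and criticality cannot simply be dropped. For almost every sample covariance, the limit points are zeros of the ordinary gradient.

*Some key words*: Armijo rule; Covariance; Distance penalty; Global convergence; Majorization-minimization; Proximal algorithm; Sparse estimation.

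We consider the algorithm of Xu & Lange (2017), which estimates a covariance matrix by penalizing the Gaussian likelihood with the squared distance to a sparsity set. Their Theorem 1 asserts that the iterates remain positive definite and that their limit points are critical. The difficulty is that the sparsity set is not convex. The projection can jump between iterates, so the search direction is discontinuous and the objective is not everywhere differentiable.

The original statement leaves the step length unspecified, and assumes a nonsingular sample covariance only inside its proof. The revised version (Xu & Lange, 2021) makes nonsingularity explicit, prescribes an exact line search, and requires the stationarity equation to hold for at least one projection. Our Theorem 1 contains that result in full and also allows backtracking. The stronger readings permitted by the original wording are false, as we show in Section 3.

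Two lines of argument are available in the literature. The first applies the convergence theorem of Zangwill (1969), as Keys et al. (2019) do for exact proximal steps. Xu & Lange (2017) combine it with a closedness theorem for line searches (Luenberger & Ye, 1984) and the trace inequality of von Neumann and Fan. The second analyses Armijo backtracking. Xu et al. (2017) do so for distance-penalized regression, using continuity of the gradient. Aragón-Artacho et al. (2023, 2025) and Kanzow & Lehmann (2026) treat broad nonsmooth classes that include squared distances. They rely on a locally uniform quadratic upper bound and on limits of subgradients.

We avoid these tools by carrying the projection along as a second variable and choosing a single step length at the limit point. Continuity then transfers that step length to nearby iterates. The ingredients are classical. That a locally uniform decrease rules out a limit point is the principle of Polak (1969); see Olikier et al. (2022) for a recent formulation. Comparing exact line search with the rule of Armijo (1966) is a textbook device (Bertsekas, 1999), and an eigenvalue bound like ours is used by Bien & Tibshirani (2011). Our contribution is to show that the multi-valued projection requires nothing further. None of the cited results is assumed in the proofs.

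## 1. BACKGROUND AND PENALIZED OBJECTIVE

We work with symmetric $p\times p$ matrices under the inner product $\langle U,V\rangle=\operatorname{tr}(UV)$ and its norm. Let $S$ be the sample covariance, and let $\mathcal C$ be the closed set of symmetric matrices with at most $2m+p$ nonzero entries. For fixed $\rho>0$, the objective is

$$
f(\Sigma)=\mathcal L(\Sigma)+\frac{\rho}{2}\operatorname{dist}(\Sigma,\mathcal C)^2,\qquad \mathcal L(\Sigma)=\ln\det\Sigma+\operatorname{tr}(\Sigma^{-1}S).
$$

It is continuous on the open cone $\Sigma\succ0$, and we set $f=\infty$ elsewhere. Write $P_{\mathcal C}(\Sigma)$ for the set of points of $\mathcal C$ nearest to $\Sigma$.

### 1·1. *Distance majorization*

For $Z\in\mathcal C$, the smooth function $g(\Sigma\mid Z)=\mathcal L(\Sigma)+\frac\rho2\|\Sigma-Z\|^2$ is at least $f(\Sigma)$, with equality when $Z\in P_{\mathcal C}(\Sigma)$. This is the distance majorization of Chi et al. (2014). Its gradient in $\Sigma$ is

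$$
G(\Sigma,Z)=\Sigma^{-1}-\Sigma^{-1}S\Sigma^{-1}+\rho(\Sigma-Z).
$$

Following equation (12) of Xu & Lange (2021), we call $\Sigma\succ0$ *critical* if $G(\Sigma,Z)=0$ for some $Z\in P_{\mathcal C}(\Sigma)$.

## 2. THE PROXIMAL DISTANCE ITERATION

### 2·1. *Constructing the search direction*

For $\Sigma\succ0$ and any symmetric $Z$, the scoring direction $v=v(\Sigma,Z)$ solves

$$
\rho v+\Sigma^{-1}v\Sigma^{-1}=-G(\Sigma,Z). \tag{1}
$$

When $Z\in P_{\mathcal C}(\Sigma)$, this is the direction given by equations (6) and (9) of Xu & Lange (2017). The linear operator on the left is positive definite and continuous in $\Sigma$. Hence $v$ is unique, and both $v$ and

$$
d=-\langle G,v\rangle=\rho\|v\|^2+\|\Sigma^{-1/2}v\Sigma^{-1/2}\|^2
$$

are continuous functions of the pair $(\Sigma,Z)$. Moreover $d>0$ unless $v=G=0$. If $Z\in P_{\mathcal C}(\Sigma)$, majorization gives

$$
f(\Sigma+tv)\le g(\Sigma+tv\mid Z)=f(\Sigma)-td+o(t)\qquad(t\downarrow0). \tag{2}
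$$

### 2·2. *Backtracking and line search*

Given $\Sigma_k\succ0$, the algorithm selects any $Z_k\in P_{\mathcal C}(\Sigma_k)$, computes the corresponding $v_k$ and $d_k$, and sets $\Sigma_{k+1}=\Sigma_k+\eta_kv_k$.

To specify $\eta_k$, fix $\alpha\in(0,1)$ and a sequence of *trial steps* in $(0,1]$ decreasing to zero, such as $1,1/2,1/4,\ldots$. Omit the value $1$ if steps in $(0,1)$ are wanted. Let $t_k$ be the largest trial step $t$ that passes the Armijo test

$$
f(\Sigma_k+tv_k)\le f(\Sigma_k)-\alpha td_k. \tag{3}
$$

Such a step exists by (2) when $d_k>0$, and trivially when $v_k=0$. We require only that

$$
f(\Sigma_{k+1})\le f(\Sigma_k)-\alpha t_kd_k. \tag{4}
$$

Backtracking, $\eta_k=t_k$, satisfies (4). So does exact line search over $[0,1]$, since it does at least as well as $t_k$.

### 2·3. *Convergence*

The main result is proved in Appendix 1.

**THEOREM 1.** *Let $\Sigma_0\succ0$, and let the step lengths be chosen by exact line search, Armijo backtracking, or any other rule satisfying (4). Then every iterate is positive definite, and every positive definite limit point is critical. If $S$ is nonsingular, the iterates lie in a compact subset of the positive definite cone, so limit points exist and all of them are critical.*

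The proof of Xu & Lange (2017) aims at the stronger conclusion that $\nabla f$ exists and vanishes at each limit point. This can fail, but Appendix 2 shows that it fails only for exceptional data.

**PROPOSITION 1.** *Fix $\rho$ and $m$. For all $S$ outside a set of Lebesgue measure zero, every critical point has a unique projection onto $\mathcal C$, and $f$ is differentiable there with $\nabla f=0$.*

For $n\ge p$ observations from a nondegenerate centred normal distribution, $S$ has a Wishart density. With probability one, therefore, every limit point from every positive definite start satisfies $\nabla f=0$.

## 3. COUNTEREXAMPLES

The following examples justify the form of Theorem 1 and play no part in its proof. Multiplying (1) by $\Sigma$ on both sides gives

$$
S=\Sigma+v+\rho\,\Sigma(\Sigma+v-Z)\Sigma. \tag{5}
$$

If $S$, $\Sigma$ and $Z$ share a block diagonal form, this equation can be solved block by block. A scalar block with $S=s$ and $\Sigma_k=Z_k=x_k$ evolves by

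$$
x_{k+1}-s=(x_k-s)\left(1-\frac{\eta_k}{1+\rho x_k^2}\right). \tag{6}
$$

For $x_0>s\ge0$ and $\eta_k\in[0,1]$, the sequence $x_k$ is nonincreasing and stays above $s$.

### 3·1. *Strict decrease is not enough*

Fix any step length $\eta\in(0,1]$ and put $\theta=1/\eta$. Take $b>0$ so large that $c=2b^2-2\theta b-\theta>0$ and $\rho=(2\theta-1)/c<\eta$. With $r=b+\theta+2\rho b^3$ and $\delta=(1-\rho\theta)/2$, the matrices

$$
A=\begin{pmatrix}b+1&b\\b&b\end{pmatrix},\qquad A'=\begin{pmatrix}b&b\\b&b+1\end{pmatrix},\qquad R=\begin{pmatrix}r&r-\delta\\r-\delta&r\end{pmatrix}
$$

are positive definite. If $Z$ is the diagonal part of $A$ and $v=\theta(A'-A)$, then

$$
A(A+v-Z)A=2b^3\begin{pmatrix}1&1\\1&1\end{pmatrix}+\begin{pmatrix}c&(c+\theta)/2\\(c+\theta)/2&0\end{pmatrix}.
$$

Thus (5) holds with $\Sigma=A$ and $S=R$, and a step of length $\eta$ takes $A$ to $A'$. Exchanging the two coordinates shows that it also takes $A'$ to $A$.

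Now let $p=3$, $m=0$, $S=\operatorname{diag}(R,b+1)$, $\Sigma_0=\operatorname{diag}(A,b+2)$ and $\eta_k=\eta$. The unique projection of each iterate, and of each limit point, is its diagonal part. The leading block alternates between $A$ and $A'$, and by symmetry contributes a constant to $f$. By (6), the last entry decreases strictly within the range $x>b+1$, where its contribution $\ln x+(b+1)/x$ is increasing. Hence $f$ decreases strictly at every iteration. Yet $v\ne0$ at each limit point, so none is critical.

In particular, take $\eta=1$ and $b=2$, so that $\rho=1/3$, $r=25/3$ and $\delta=1/3$. Step-halving that checks only positive definiteness and strict decrease accepts every full step here, and fails.

### 3·2. *Singular sample covariance*

Let $S=\operatorname{diag}(1,0)$ and $\Sigma_0=I$. For any step lengths in $[0,1]$, equation (6) gives $\Sigma_k=\operatorname{diag}(1,x_k)$ with $x_k\to x\ge0$. If $x=0$, the limit lies outside the cone. If $x>0$, then $G=\operatorname{diag}(0,1/x)\neq0$ there. In neither case is the limit critical.

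### 3·3. *Tied projections in the limit*

Let $p=4$, $m=1$ and $\rho=1/2$. Define

$$
B_x=\frac12\begin{pmatrix}x+1&x-1\\x-1&x+1\end{pmatrix},\qquad Q=B_3+\rho B_3(B_3-2I)B_3=\begin{pmatrix}4&7/2\\7/2&4\end{pmatrix},
$$

and take $S=\operatorname{diag}(B_3,Q)\succ0$ and $\Sigma_0=\operatorname{diag}(B_4,B_3)$.

For $x>3$, the unique projection of $\operatorname{diag}(B_x,B_3)$ is $\operatorname{diag}(B_x,2I)$, so the second block of $v$ vanishes by (5). The matrices $B_x$ have common eigenvectors and eigenvalues $x$ and $1$. Hence $\Sigma_k=\operatorname{diag}(B_{x_k},B_3)$, where $x_k$ obeys (6) with $s=3$ and tends to some $x\ge3$.

If $x>3$, the limit has a nonzero gradient. If $x=3$, as must happen under (4), the limit has the two projections $Z=\operatorname{diag}(B_3,2I)$ and $Z'=\operatorname{diag}(2I,B_3)$. The first gives $G=0$. The second gives $G=\rho(Z-Z')\ne0$, and hence a direction of first-order descent by (2). Thus no step lengths in $[0,1]$ produce a limit with $\nabla f=0$.

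## 4. DISCUSSION

The proof is short because the expansion (2) is never required to hold uniformly. It is applied at the limit point, and the resulting strict inequality persists nearby. This one observation replaces both the closedness of the algorithm map and the quadratic bounds used in the earlier arguments.

Only closedness of the nonempty set $\mathcal C$ is used in Theorem 1, which therefore also covers other constraints. The next iterate enters only through (4), so accelerated updates are allowed whenever they respect that inequality. As in the original theorem, $\rho$ is fixed, and no rate or global optimality is claimed.

## APPENDIX 1

### *Proof of Theorem 1*

By (4), the values $f(\Sigma_k)$ are nonincreasing. They are therefore finite, and so $\Sigma_k\succ0$. If $S$ has smallest eigenvalue $s>0$, the eigenvalues $\lambda_i$ of $\Sigma_k$ satisfy

$$
\sum_{i=1}^p\left(\ln\lambda_i+\frac{s}{\lambda_i}\right)\le\mathcal L(\Sigma_k)\le f(\Sigma_0).
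$$

Each summand is at least $1+\ln s$ and tends to infinity as $\lambda_i\to0$ or $\lambda_i\to\infty$. The iterates thus stay in a compact subset of the cone.

Now let $S$ be arbitrary, and let $\Sigma_k\to\Sigma\succ0$ along a subsequence. Monotonicity gives $f(\Sigma)\le f(\Sigma_j)$ for every $j$. Because $\|\Sigma_k-Z_k\|=\operatorname{dist}(\Sigma_k,\mathcal C)\to\operatorname{dist}(\Sigma,\mathcal C)$, we may thin the subsequence so that $Z_k\to Z\in P_{\mathcal C}(\Sigma)$. Then $v_k\to v$ and $d_k\to d$, the values at $(\Sigma,Z)$.

Suppose $d>0$. By (2), some trial step $t$ satisfies $f(\Sigma+tv)<f(\Sigma)-\alpha td$; in particular $\Sigma+tv\succ0$. By continuity, this same $t$ passes (3) for all large $k$ in the subsequence. Hence $t_k\ge t$, and (4) gives

$$
f(\Sigma)\le f(\Sigma_{k+1})\le f(\Sigma_k)-\alpha td_k\longrightarrow f(\Sigma)-\alpha td,
$$

a contradiction. Therefore $d=0$, so $G(\Sigma,Z)=0$ and $\Sigma$ is critical. □

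For exact line search, the case stated by Xu & Lange (2021), trial steps are unnecessary and the last paragraph reduces to one line. For each small $t>0$,

$$
f(\Sigma)\le f(\Sigma_{k+1})\le f(\Sigma_k+tv_k)\longrightarrow f(\Sigma+tv)\le f(\Sigma)-td+o(t),
$$

which forces $d=0$.

## APPENDIX 2

### *Proof of Proposition 1*

The set $\mathcal C$ is a finite union of distinct subspaces, one for each sparsity pattern. Let $P_1,\ldots,P_N$ be their orthogonal projectors. The points of $P_{\mathcal C}(\Sigma)$ are the matrices $P_j\Sigma$ that minimize $\|\Sigma-P_j\Sigma\|$.

Let $T$ be the set on which two of these distances coincide. It is the union over $i\ne j$ of the zero sets of the nonzero polynomials $\langle\Sigma,(P_i-P_j)\Sigma\rangle$, and so has measure zero. Near any $\Sigma\succ0$ outside $T$, the minimizing index $j$ is unique and constant. There $f$ is smooth, with gradient $G(\Sigma,P_j\Sigma)$.

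It remains to exclude critical points in $T$. By (5) with $v=0$, any critical point satisfies

$$
S=\Phi_j(\Sigma)\equiv\Sigma+\rho\,\Sigma(\Sigma-P_j\Sigma)\Sigma
$$

for some $j$. Each $\Phi_j$ is a polynomial map from the symmetric matrices to themselves, so it is locally Lipschitz and sends null sets to null sets. If $S$ lies outside the null set $\bigcup_j\Phi_j(T)$, no critical point belongs to $T$. □

## REFERENCES

ARAGÓN-ARTACHO, F. J., CAMPOY, R., PÉREZ-AROS, P. & TORREGROSA-BELÉN, D. (2025). Nonmonotone subgradient methods based on a local descent lemma. *arXiv:2510.19341*.

ARAGÓN-ARTACHO, F. J., MORDUKHOVICH, B. S. & PÉREZ-AROS, P. (2023). Coderivative-based semi-Newton method in nonsmooth difference programming. *arXiv:2301.03491*.

ARMIJO, L. (1966). Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific Journal of Mathematics* **16**, 1–3.

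BERTSEKAS, D. P. (1999). *Nonlinear Programming*, 2nd ed. Athena Scientific.

BIEN, J. & TIBSHIRANI, R. J. (2011). Sparse estimation of a covariance matrix. *Biometrika* **98**, 807–820.

CHI, E. C., ZHOU, H. & LANGE, K. (2014). Distance majorization and its applications. *Mathematical Programming* **146**, 409–436.

KANZOW, C. & LEHMANN, L. (2026). A nonmonotone descent method for optimization problems defined by upper-$\mathcal C^2$ functions over submanifolds. *arXiv:2605.26909*.

KEYS, K. L., ZHOU, H. & LANGE, K. (2019). Proximal distance algorithms: theory and practice. *Journal of Machine Learning Research* **20**, 1–38.

LUENBERGER, D. G. & YE, Y. (1984). *Linear and Nonlinear Programming*. Springer.

OLIKIER, G., GALLIVAN, K. A. & ABSIL, P.-A. (2022). Low-rank optimization methods based on projected projected-gradient descent that accumulate at Bouligand stationary points. *arXiv:2201.03962*.

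POLAK, E. (1969). On the convergence of optimization algorithms. *Revue française d'informatique et de recherche opérationnelle, Série rouge* **3**(R1), 17–34.

XU, J., CHI, E. C. & LANGE, K. (2017). Generalized linear model regression under distance-to-set penalties. *arXiv:1711.01341*.

XU, J. & LANGE, K. (2017). A proximal distance algorithm for sparse covariance estimation. Manuscript.

XU, J. & LANGE, K. (2021). A proximal distance algorithm for likelihood-based sparse covariance estimation. *arXiv:2109.04497*.

ZANGWILL, W. I. (1969). *Nonlinear Programming: A Unified Approach*. Prentice-Hall.
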